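# SYMMETRY DOES NOT RESTORE NESTEROV'S RATE FOR BLACK-BOX PROJECTION SWEEPS, WITH APPLICATIONS TO CONVEX MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For affine sets with a common point, $N$ evaluations of the symmetric projection sweep $P_1\cdots P_m\cdots P_1$ suffice for a fixed point residual $O(N^{-2})$. We prove that this fails for convex sets, for every deterministic method that uses the sweep as a black box in an infinite-dimensional Hilbert space. For $m\ge40$ polytopes with a common point, the worst-case residual is at least of order $N^{-1-20/m}$, with an absolute constant. Hence Halpern's order $1/N$ is optimal when also $m\ge\log N$. Three convex sets already exclude the order $N^{-2}$. In the same model we determine all compositions of proximity operators, repetitions allowed, that can be accelerated to Nesterov's rate on problems with a common minimizer. They are the powers of compositions of length at most two. As an application, the two-problem inertial Ishikawa forward-backward algorithm with constant steps and weights can diverge when its inertia tends to one, even if the problems share a regularizer and a solution.

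**Keywords.** Common fixed points; Inertial forward-backward splitting; Lower complexity bounds; Proximity operators; Symmetric sweeps.

## 1. INTRODUCTION

Given proper, lower semi-continuous, convex functions $\varphi_1,\dots,\varphi_m$ on a real Hilbert space $H$, consider the problem
$$\text{find } x\in\bigcap_{a=1}^m\operatorname{argmin}\varphi_a, \tag{1.1}$$
which is assumed to have a solution. Many algorithms apply the proximity operators of these functions in a fixed pattern. We call the resulting mapping $T$ a *sweep*. The usual way to speed it up is the inertial iteration
$$\begin{cases}z_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=Tz_n.\end{cases}\tag{1.2}$$
When $T$ is one forward-backward step, suitable parameters $\theta_n\to1$ give the rate $O(n^{-2})$ for the objective, by Nesterov [1] and Beck and Teboulle [2]. Verma and Shukla [3] placed two such steps after each inertial step.

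In 2023, Thongpaen, Inthakon, Kaewkhao, and Suantai [4] sought a common minimizer of $f_1+g_1$ and $f_2+g_2$ by using (1.2) with
$$T=\big[\alpha I+(1-\alpha)\operatorname{prox}_{\kappa g_2}(I-\kappa\nabla f_2)\big]\big[\beta I+(1-\beta)\operatorname{prox}_{\mu g_1}(I-\mu\nabla f_1)\big].\tag{1.3}$$
They allowed variable parameters and proved weak convergence when $\sum\theta_n<\infty$. Their experiments, however, use $\theta_n=n/(n+1)$ up to the stopping index, and both problems are regularized by the same norm. If $\mu g_1=\kappa g_2$, the cycle "first gradient, prox, second gradient, prox" reads the same in both directions. On quadratic data the sweep then has real spectrum (Remark 4.1). Does such a symmetry make acceleration possible for convex data?

The basic case of this question is the symmetric sweep
$$T=P_1P_2\cdots P_{m-1}P_mP_{m-1}\cdots P_2P_1,\tag{1.4}$$
where $P_a$ is the metric projection onto a closed convex set $C_a$. For affine sets its linear part is self-adjoint. This is the basis of the accelerations of Björck and Elfving [5] and of Bauschke et al. [6]. Li, Sun, and Toh [7] accelerated symmetric Gauss-Seidel sweeps for quadratic problems with one nonsmooth block. For general convex sets, Halpern's iteration gives a residual $O(1/N)$ [8]. Park and Ryu [9] showed that this is optimal for arbitrary nonexpansive mappings.

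The negative results known to us do not decide the question. Baillon, Combettes, and Cominetti [10] proved that cycles of three or more projections have no variational characterization, but their result concerns sets without a common point. Goujaud, Taylor, and Dieuleveut [11] showed that one particular method, the heavy-ball method, loses its acceleration beyond quadratics. The usual lower bounds for all methods [9, 12] come from affine instances, and those are easy for (1.4).

We prove the following results for deterministic methods that evaluate the sweep $N$ times at arbitrary points of an infinite-dimensional space. Here $R$ is the distance from the initial point to a solution.

1. For (1.4) with $m\ge40$ polytopes, no method guarantees a residual below $cRN^{-1-20/m}$, where $c>0$ is absolute. For $m\ge\max\{40,\log N\}$, the optimal order is therefore exactly $R/N$, whereas affine sets allow $R/(N+1)^2$ (Theorem 3.1 and Corollary 3.1).
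2. For every $m\ge3$, the order $N^{-2}$ is impossible for (1.4) (Corollary 3.2).
3. A composition of proximity operators admits Nesterov's rate for the individual residuals if and only if it is a power of a composition of length at most two (Corollary 3.3).
4. With constant parameters and $g_1=g_2$, no method based on (1.3) attains the objective rate $O(N^{-2})$, and (1.2) can diverge when $\theta_n\to1$ (Theorem 4.1).

The idea is to let two visits to the same convex set meet different parts of its boundary. A symmetric sweep can then reproduce a linear operator that is far from self-adjoint. We combine this construction with two standard tools: the resisting oracle of Nemirovski [12], and the description of convex instances by Gram matrices and interpolation, as in [13].

Section 2 collects notation and known facts. Section 3 contains the lower bounds. Section 4 treats the forward-backward algorithms of [4], and Section 5 states what remains open.

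## 2. PRELIMINARIES

We write $\Gamma_0(H)$ for the proper, lower semi-continuous, convex functions on $H$. In a complex Hilbert space, $(\cdot|\cdot)$ is conjugate-linear in its first argument. Such a space is regarded as a real one with $\langle\cdot,\cdot\rangle=\operatorname{Re}(\cdot|\cdot)$.

We use two standard facts [14]. For $\varphi\in\Gamma_0(H)$ and $\gamma>0$, the Moreau envelope
$$e_\gamma\varphi(x)=\min_y\Big\{\varphi(y)+\frac{\|x-y\|^2}{2\gamma}\Big\}$$
is convex and has the $\gamma^{-1}$-Lipschitz gradient $\gamma^{-1}(I-\operatorname{prox}_{\gamma\varphi})$. Moreover,
$$\min\{1,\gamma\}\|x-\operatorname{prox}_\varphi x\|\le\|x-\operatorname{prox}_{\gamma\varphi}x\|\le\max\{1,\gamma\}\|x-\operatorname{prox}_\varphi x\|.\tag{2.1}$$

A *scheme* consists of a real lower triangular $\ell\times\ell$ matrix $L$ with positive diagonal, weights $\omega_1,\dots,\omega_\ell>0$, and a surjective labelling $a:\{1,\dots,\ell\}\to\{1,\dots,m\}$. Its sweep for the functions $\varphi_1,\dots,\varphi_m$ is
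$$Tx=x-\sum_{i=1}^\ell\omega_iu_i,\qquad u_i\in\partial\varphi_{a(i)}(y_i),\qquad y_i=x-\sum_{j\le i}L_{ij}u_j.\tag{2.2}$$
Each pair $(y_i,u_i)$ is uniquely determined from the earlier ones by one proximal step. If $\omega_i=1$ and $L_{ij}=1$ for $j\le i$, then $T=\operatorname{prox}_{\varphi_{a(\ell)}}\cdots\operatorname{prox}_{\varphi_{a(1)}}$. We call this scheme the *word* $(a(1),\dots,a(\ell))$. Every word is a power of a *primitive* word, that is, one that is not a proper power.

Accuracy is measured by $\|x-Tx\|$ and by
$$\Delta(x)=\max_a\|x-\operatorname{prox}_{\varphi_a}x\|.$$
For indicator functions, $\Delta(x)=\max_a\operatorname{dist}(x,C_a)$. Since $\Delta^2$ plays the role of an objective gap, Nesterov's rate means $\Delta^2=O(R^2/N^2)$.

**Lemma 2.1** ([2]). *Let $f$ be convex with $\rho$-Lipschitz gradient, $g\in\Gamma_0(H)$, and $0<\mu\le1/\rho$. Put $F=\mu(f+g)$ and $S=\operatorname{prox}_{\mu g}(I-\mu\nabla f)$. Then, for all $z,u\in H$,*
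$$F(Sz)\le F(u)+\langle z-Sz,z-u\rangle-\tfrac12\|z-Sz\|^2=F(u)+\tfrac12\big(\|z-u\|^2-\|Sz-u\|^2\big).$$

The next lemma isolates the usual proof of the accelerated rate [2].

**Lemma 2.2.** *Let $z_1=x_1=x_0$ and $z_n=x_n+\frac{n-2}{n+1}(x_n-x_{n-1})$ for $n\ge2$. Put $D_n(u)=\frac12(\|z_n-u\|^2-\|x_{n+1}-u\|^2)$. Suppose that $x^*\in H$ and numbers $W_n\ge0$ satisfy $W_{n+1}\le D_n(x^*)$ for $n\ge1$ and $W_{n+1}-W_n\le D_n(x_n)$ for $n\ge2$. Then $W_{n+1}\le2\|x_0-x^*\|^2/(n+1)^2$.*

*Proof.* Put $t_n=(n+1)/2$, $s_0=x_0-x^*$, and $s_n=t_nx_{n+1}-(t_n-1)x_n-x^*$ for $n\ge1$. Adding the two hypotheses with weights $t_n$ and $t_n(t_n-1)$ gives
$$t_n^2W_{n+1}-t_n(t_n-1)W_n\le\tfrac12(\|s_{n-1}\|^2-\|s_n\|^2).$$
Now sum, using $t_1=1$ and $t_n(t_n-1)\le t_{n-1}^2$. □

**Lemma 2.3** ([8]). *Let $T:H\to H$ be nonexpansive with $Tx^*=x^*$. The iteration $x_{k+1}=\frac1{k+2}x_0+\frac{k+1}{k+2}Tx_k$ satisfies $\|x_N-Tx_N\|\le2\|x_0-x^*\|/(N+1)$.*

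**Lemma 2.4** (Poincaré; see [15]). *Let nonzero complex numbers $q_n$ satisfy $q_{n+1}=a_nq_n+b_nq_{n-1}$, where $a_n\to a$ and $b_n\to b$. If the roots of $X^2=aX+b$ have different moduli, then $q_{n+1}/q_n$ converges to one of them.*

## 3. MAIN RESULTS

In the lower bounds, $H$ is infinite-dimensional, $x_0\in H$, $R>0$, and $N\ge1$. The bounds apply to every method of the following form. This includes inertial methods of any depth, Halpern's iteration, Anderson acceleration, and adaptive restarts.

> **Algorithm 1:** A general $N$-sweep method.
>
> **Initial step.** The scheme, $x_0$, $R$, and $N$ are given.
>
> **Iterative step.** For $k=0,\dots,N-1$, choose $z_k\in H$ by any deterministic rule from the given data and $Tz_0,\dots,Tz_{k-1}$. Evaluate $Tz_k$.
>
> **Output.** Choose $\hat x=z_N$ in the same way.

We begin with the resisting oracle argument in the form needed here.

**Lemma 3.1.** *Fix a scheme. Let $T$ be its sweep for functions $\varphi_a\ge0$ with $\varphi_a(0)=0$ on a separable Hilbert space $E$. Let $v\in E\setminus\{0\}$, and let $E_0\subset\dots\subset E_N$ be closed subspaces such that*
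$$\dim(E_{k+1}\ominus E_k)<\infty,\qquad T(v+E_k)\subset v+E_{k+1}\qquad(k<N).$$
*For every $N$-sweep method there is an instance on $H$, with a common minimizer at distance $R$ from $x_0$, on which each of the two errors of $\hat x$ is at least $R/\|v\|$ times the infimum of that error over $v+E_N$. Indicators of polytopes become indicators of polytopes, and indicators of cones become indicators of translated cones.*

*Proof.* By dilation and translation, assume that $\|v\|=R$ and $x_0=0$. For a linear isometry $U:E\to H$, define $\varphi_a^U(x)=\varphi_a(v+U^*x)$ on $UE$ and $\varphi_a^U=+\infty$ elsewhere. These functions are minimized at $-Uv$. Their sweep is
$$T^Ux=U\big(T(v+U^*x)-v\big)+\gamma(I-UU^*)x,$$
where the scalar $\gamma$ depends only on the scheme. Both errors at $x$ are at least the corresponding errors at $v+U^*x$.

Define $U$ on $E_0$ so that its range has infinite codimension. Suppose that $U$ is defined on $E_k$ and that $z_k$ has been determined. Require $U(E\ominus E_k)$ to be orthogonal to $z_0,\dots,z_k$. Then $U^*z_k$ is determined and lies in $E_k$. If $k<N$, extend $U$ to $E_{k+1}$ subject to this requirement. This determines $T^Uz_k$, and hence $z_{k+1}$. When $k=N$, extend $U$ to $E$ in the same way. Then $v+U^*\hat x\in v+E_N$. □

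All our hard instances contain the same linear operator. Let $V=L^2(\mathbb T;\mathbb C)$, with normalized measure on the unit circle. For $0<\nu<1$, $\eta>0$, and $r=N/(N+1)$, put
$$\lambda(z)=\eta(1-rz)(1-r\bar z)^\nu,\qquad v_k(z)=\frac{(rz)^k}{1-rz},\qquad E_k=\overline{\operatorname{span}}_{\mathbb C}\{z^j:j<k\}.\tag{3.1}$$
Multiplication by $\lambda$ is a fractional version of the tridiagonal operator in the classical lower bounds, which corresponds to $\nu=1$.

**Lemma 3.2.** *The following statements hold.*

(i) *$|\arg\lambda|\le(1-\nu)\pi/2$, $|\lambda|\le4\eta$, and $|\lambda|^2\le\frac{2\eta}{1-\nu}\operatorname{Re}\lambda$.*

(ii) *$\|v_0\|^2\le2N$ and $(1-\lambda)(v_0+E_k)\subset v_0+E_{k+1}$ for $k\ge0$.*

(iii) *$\langle v_i,\chi v_k\rangle\ge0$ for $i,k\ge0$ and $\chi\in\{\lambda,\bar\lambda,|\lambda|\}$.*

(iv) *$\langle\xi,\lambda\xi\rangle\ge\eta(1-\nu)N^{-\nu}/16$ for $\xi\in\operatorname{conv}\{v_0,\dots,v_N\}$.*

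*Proof.* Write $\lambda=\eta|1-rz|^2(1-r\bar z)^{\nu-1}$. This gives the first two bounds in (i). In the expansion $(1-u)^{1-\nu}=1-\sum_{j\ge1}c_ju^j$, the $c_j$ are nonnegative, their sum is one, and $c_1=1-\nu$. Thus, for $|u|\le1$,
$$\operatorname{Re}(1-u)^{1-\nu}\ge(1-\nu)(1-\operatorname{Re}u)\ge\tfrac{1-\nu}2|1-u|^2.$$
It follows that $\operatorname{Re}(1/\lambda)\ge(1-\nu)/(2\eta)$, which is the third bound.

For (ii), we have $\|v_0\|^2=(1-r^2)^{-1}\le N+1$. Also $\lambda v_0\in E_1$, and the Fourier series of $\lambda$ contains no power above $z^1$.

For (iii), observe that
$$\langle v_i,\chi v_k\rangle=r^{i+k}\operatorname{Re}\int z^{k-i}\frac{\chi}{|1-rz|^2}.$$
The three quotients are $\eta(1-r\bar z)^{\nu-1}$, its conjugate, and $\eta(1-rz)^{(\nu-1)/2}(1-r\bar z)^{(\nu-1)/2}$. All have nonnegative Fourier coefficients.

In particular, for $i\le k\le N$,
$$\langle v_i,\lambda v_k\rangle=\eta r^{2k}\prod_{j=1}^{k-i}\Big(1-\frac\nu j\Big)\ge\frac\eta8(1-\nu)N^{-\nu}.$$
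Here we used $r^{2N}\ge e^{-2}$ and $1-\nu/j\ge(1-1/j)^\nu$ for $j\ge2$. Since convex weights satisfy $\sum_{i\le k}t_it_k\ge1/2$, (iv) follows. □

Our principal theorem is the following.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For every $m\ge40$ and every $N$-sweep method for (1.4), there are polytopes $C_1,\dots,C_m\subset H$, with a common point at distance $R$ from $x_0$, such that*
$$\|\hat x-T\hat x\|\ge\frac{cR}{N^{1+20/m}},\qquad\max_a\operatorname{dist}(\hat x,C_a)^2\ge\frac{cR^2}{m^3N^{1+20/m}}.$$

*Proof.* Use (3.1) with $\nu=20/m\le1/2$. The absolute constant $\eta\le1/4$ is fixed in Step 2. Put $\ell=2m-2$. Number the projections in (1.4) by $j=0,\dots,\ell$, so that projection $j$ is onto $C_{a(j)}$, where $a(j)=1+\min\{j,\ell-j\}$. Write $j'=\ell-j$.

*Step 1. Two polygons.* Given vectors $w_0=0,w_1,\dots,w_{\ell-1}$ in a complex Hilbert space, define
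$$\chi_j=\sum_{i=1}^j(w_i|w_i-w_{i-1}),\qquad Q=\chi_{\ell-1},\qquad\Gamma_{jk}=(w_j|w_k)-\bar\chi_j-\chi_k.$$
The matrix $\Gamma$ is Hermitian, and
$$\Gamma_{00}=0,\qquad\Gamma_{0,\ell-1}=-Q,\qquad\Gamma_{j-1,k}-\Gamma_{jk}=-(w_j-w_{j-1}|w_k-w_j).\tag{3.2}$$
For $1\le j<\ell$, put $q_j=(w_j-w_{j-1}|w_{j'}-w_j)$. Note that $q_{m-1}=0$.

For the first polygon, let $\delta=2\pi/\ell$ and $h(\phi)=\min\{\phi,2\pi-\phi\}-\frac12\sin\phi$. Set
$$w_j=\big(e^{\mathrm ij\delta}-1,\ \sqrt6\,h(j\delta)\big)\in\mathbb C^2.$$
We have $h(2\pi-\phi)-h(\phi)=\sin\phi$. Moreover, $h'\ge\frac12$ on $(0,\pi)$ and $h'\le-\frac12$ on $(\pi,2\pi)$. Hence the second coordinate contributes to $q_j$ a real number that is at least $3\delta|\sin j\delta|$. The contribution of the first coordinate has modulus at most $2\delta|\sin j\delta|$. As $3>2\sqrt2$,
$$\operatorname{Re}q_j\ge|\operatorname{Im}q_j|.\tag{3.3}$$
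Since $w_\ell=w_0=0$, we also have $\operatorname{Im}Q=\ell\sin\delta\ge6$ and
$$\operatorname{Re}Q=\frac12\sum_{j=1}^\ell\|w_j-w_{j-1}\|^2\le\frac\delta2\int_0^{2\pi}(1+6h'^2)\,d\phi=\frac{31\pi\delta}4.$$
For $m\ge40$, these relations give
$$0<\gamma:=\operatorname{Re}Q/\operatorname{Im}Q\le13/m.\tag{3.4}$$

The second polygon is real, and its data are marked by a tilde. Put $b_0=0$ and
$$(b_j,d_j)=\begin{cases}(0,\ 1/\ell),&1\le j\le m-2,\\ (3/2,\ 1),&j=m-1,\\ \big(2-j/\ell,\ (2-j/\ell)/\ell\big),&m\le j<\ell.\end{cases}$$
With orthonormal vectors $e_i$, let $\tilde w_j=\big(\sum_{i=1}^j\sqrt{d_i}\,e_i,\ b_j\big)$. For $j\le m-2$, orthogonality gives $\tilde q_j=0$. For $j\ge m$, we have $\tilde q_j=-d_j+b_j/\ell=0$. The increments $\tilde\chi_j-\tilde\chi_{j-1}$ in the three cases are $d_j$, $13/4$, and $0$. Thus $3\le\tilde Q\le4$.

Finally, $d_j\ge1/\ell$ and $\sum d_j\le3$. The vectors $w_j$ and $\ell(w_j-w_{j-1})$ are bounded independently of $m$. So there is an absolute constant $K$ such that
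$$|\chi_j-\chi_{j-1}|\le Kd_j,\qquad|\tilde\chi_j-\tilde\chi_{j-1}|\le Kd_j.\tag{3.5}$$

*Step 2. A Gram matrix.* Define real functions $s,t,\sigma$ on $\mathbb T$ by
$$s+t=\frac{|\lambda|+\operatorname{Re}\lambda}{\operatorname{Im}Q},\qquad s-t=\frac{\operatorname{Im}\lambda}{\operatorname{Im}Q},\qquad\sigma=\frac{\operatorname{Re}\lambda-\gamma(|\lambda|+\operatorname{Re}\lambda)}{\tilde Q}.$$
Then $s,t\ge0$ and
$$sQ+t\bar Q+\sigma\tilde Q=\lambda.\tag{3.6}$$
Lemma 3.2(i) gives $\operatorname{Re}\lambda\ge|\lambda|\sin(\nu\pi/2)\ge\sqrt2\,\nu|\lambda|$. By (3.4),
$$\gamma\Big(1+\frac1{\sqrt2\,\nu}\Big)\le\frac{13}{40}+\frac{13}{20\sqrt2}<\frac45.$$
Consequently,
$$\sigma\ge\frac{\operatorname{Re}\lambda}{20}\ge\frac{|\lambda|^2}{80\eta},\qquad s+t+\sigma\le|\lambda|.\tag{3.7}$$

We claim that, for small $\eta$, the Hermitian matrix
$$G_{jk}(z)=1+s\Gamma_{jk}+t\overline{\Gamma_{jk}}+\sigma\tilde\Gamma_{jk}\qquad(0\le j,k<\ell)$$
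is positive semidefinite at every $z$. Put $X_k=s\chi_k+t\bar\chi_k+\sigma\tilde\chi_k$. For $c\in\mathbb C^\ell$, let $S_j=\sum_{k\ge j}c_k$. Discarding the two nonnegative terms that come from $(w_j|w_k)$, we obtain
$$\begin{aligned}c^*Gc&\ge|S_0|^2-2\operatorname{Re}\Big(\bar S_0\sum_kc_kX_k\Big)+\sigma\Big\|\sum_kc_k\tilde w_k\Big\|^2\\&\ge\sigma\sum_{j\ge1}d_j|S_j|^2-\Big|\sum_{j\ge1}(X_j-X_{j-1})S_j\Big|^2\\&\ge(\sigma-3K^2|\lambda|^2)\sum_{j\ge1}d_j|S_j|^2.\end{aligned}$$
The last line uses (3.5), (3.7), and the Cauchy-Schwarz inequality. By (3.7), the choice $\eta=\min\{1/4,1/(240K^2)\}$ proves the claim.

*Step 3. The polytopes.* Let $E=L^2(\mathbb T;\mathbb C^\ell)$. For $\xi\in V$, let $Y_j\xi\in E$ be $\xi$ times column $j$ of $G^{1/2}$. Then
$$\langle Y_j\xi,Y_k\xi'\rangle=\langle\xi,G_{jk}\xi'\rangle.$$
Since $G_{00}=1$, we may identify $V$ with $Y_0V$. Define
$$D=\operatorname{conv}\{0,v_0,\dots,v_N\},\qquad C_a=\operatorname{conv}\bigcup_{0\le j<\ell,\ a(j)=a}Y_jD.$$
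These polytopes contain $0$, and $C_1=D$.

Let $1\le j<\ell$. By (3.2), $G_{j-1,j}=G_{jj}$, and
$$G_{jj'}-G_{j-1,j'}=sq_j+t\bar q_j=\frac{2|\lambda|\operatorname{Re}q_j+\lambda(\operatorname{Re}q_j+\operatorname{Im}q_j)+\bar\lambda(\operatorname{Re}q_j-\operatorname{Im}q_j)}{2\operatorname{Im}Q}.$$
By (3.3), this is a nonnegative combination of $|\lambda|$, $\lambda$, and $\bar\lambda$. Lemma 3.2(iii) therefore shows that, for all $\xi,\xi'\in D$,
$$\langle Y_{j-1}\xi-Y_j\xi,Y_j\xi'\rangle=0,\qquad\langle Y_{j-1}\xi-Y_j\xi,Y_{j'}\xi'\rangle\le0.$$
Hence $\langle Y_{j-1}\xi-Y_j\xi,y-Y_j\xi\rangle\le0$ for all $y\in C_{a(j)}$. This says that $P_{a(j)}Y_{j-1}\xi=Y_j\xi$.

By (3.2) and (3.6), the orthogonal projection of $Y_{\ell-1}\xi$ onto $V$ is $G_{0,\ell-1}\xi=(1-\lambda)\xi$. We have proved the exact identity
$$Tx=P_D\big((1-\lambda)P_Dx\big)\qquad(x\in E).\tag{3.8}$$

*Step 4. The lower bounds.* For $k\le N$, let $\Pi$ be the projection onto the affine subspace $v_0+E_k$. It maps $0$ to $v_k$ and $v_j$ to $v_{\min\{j,k\}}$, so $\Pi D\subset D$. If $x\in v_0+E_k$, then $\|\Pi P_Dx-x\|\le\|P_Dx-x\|$. Uniqueness of the nearest point gives
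$$P_Dx=\Pi P_Dx\in\operatorname{conv}\{v_0,\dots,v_k\}.$$
Together with (3.8) and Lemma 3.2(ii), this yields $T(v_0+E_k)\subset v_0+E_{k+1}$ for $k<N$.

Now let $x\in v_0+E_N$ and $\xi=P_Dx$. By Lemma 3.2(i) and (iv),
$$\|\xi\|^2-\|(1-\lambda)\xi\|^2\ge\langle\xi,\lambda\xi\rangle\ge\frac{\eta}{32N^\nu}\ge\frac{\eta\|v_0\|^2}{64N^{1+\nu}}.\tag{3.9}$$
Since $0\in D$ and $\|\xi\|\le\|v_0\|$, it follows that
$$\|x-Tx\|\ge\|x\|-\|Tx\|\ge\|\xi\|-\|(1-\lambda)\xi\|\ge\frac{\eta\|v_0\|}{128N^{1+\nu}}.$$

By nonexpansiveness, the point reached after $j$ projections is within $j\Delta(x)$ of $x$. So each of the $2m-1$ steps of the sweep has length at most $2m\Delta(x)$. By the orthogonality in Step 3, the squared lengths of steps $1,\dots,\ell-1$ add up to $\|\xi\|^2-\|Y_{\ell-1}\xi\|^2$. The squared length of the last step is at least $\|Y_{\ell-1}\xi\|^2-\|(1-\lambda)\xi\|^2$. Thus $8m^3\Delta(x)^2$ is at least the left side of (3.9). Lemma 3.1 completes the proof. □

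**Corollary 3.1.** *Consider (1.4) for closed convex sets with a common point within distance $R$ of $x_0$. If $m\ge\max\{40,\log N\}$, the best residual that an $N$-sweep method can guarantee lies between $c'R/N$ and $2R/(N+1)$, where $c'>0$ is absolute. For closed affine sets and every $m$, the residual $R/(N+1)^2$ can be guaranteed.*

*Proof.* The first assertion follows from Theorem 3.1 and Lemma 2.3, since $N^{20/m}\le e^{20}$.

The second is classical. Let $x^*$ be the common point. Then $x-Tx=A(x-x^*)$, where $A$ is self-adjoint with spectrum in $[0,1]$. The formula
$$\mathcal P(\sin^2\phi)=\frac{\sin^2((N+1)\phi)}{(N+1)^2\sin^2\phi}$$
defines a polynomial of degree $N$ with $\mathcal P(0)=1$. Hence $x^*+\mathcal P(A)(x_0-x^*)$ is an affine combination of $x_0,Tx_0,\dots,T^Nx_0$ with known coefficients. Its residual is at most $R/(N+1)^2$. □

We turn to short sweeps and general schemes. Consider the following two conditions.

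**(A)** There is $w\in\mathbb C^\ell$ with $\sum\omega_iw_i=0$ and $\operatorname{Im}\sum\omega_i\bar w_i(Lw)_i\ne0$.

**(B)** There are $h_i\in\mathbb R^d$ and $\gamma_i\in\mathbb R$ with $\sum\omega_ih_i=0$ such that the points $k_i=-\sum_jL_{ij}h_j$ satisfy
$$\gamma_j>\gamma_i+\langle h_i,k_j-k_i\rangle\qquad\text{whenever } i\ne j,\ a(i)=a(j).$$

Condition (A) says that the coefficients are asymmetric when the labels are ignored. Condition (B) describes a closed orbit that visits each repeated function at different points. We say that (B) holds in *conic form* if all $\gamma_i=0$ and all $\langle h_i,k_i\rangle\le0$, with at least one strict inequality.

**Theorem 3.2.** *Suppose that a scheme satisfies (A) and (B). There are $\psi\in(0,\pi/2)$, $\delta\in(0,1)$, and $c>0$ with the following property. Let $\Omega$ be a probability space, let $V=L^2(\Omega;\mathbb C)$, and let $\lambda$ be measurable with $0<|\lambda|\le\delta$ and $|\arg\lambda|\le\psi$. Identify $V$ with the first factor of $E=V^3\times\mathbb R^d$. Then there are $\varphi_a\in\Gamma_0(E)$ with $\varphi_a\ge0=\varphi_a(0)$ such that, in (2.2),*
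$$Tx=(1-\lambda)x,\qquad\sum_i\|u_i\|^2\ge c\int|\lambda||x|^2\qquad(x\in V).$$
*If (B) holds in conic form, the $\varphi_a$ can be chosen as indicators of closed convex cones.*

*Proof.* Put $c_i=M+2\gamma_i$ with $M$ large. In the conic case, put $c_i=0$ instead. Since $\sqrt{c_ic_j}=M+\gamma_i+\gamma_j+O(1/M)$ in the first case, in both cases we have $c_i\ge0$,
$$b_i:=c_i-\langle h_i,k_i\rangle\ge0,\qquad b:=\sum\omega_ib_i>0,$$
and, for some $\tau>0$,
$$b_i+\langle h_i,k_j\rangle+\tau\le\sqrt{c_ic_j}\qquad(i\ne j,\ a(i)=a(j)).\tag{3.10}$$

Let $q_i=\bar w_i(Lw)_i$, and let $\varepsilon>0$ be small. By the real implicit function theorem, the equations
$$\bar\zeta_i\big(1-(L\zeta)_i\big)=(s+t)b_i+\varepsilon(sq_i+t\bar q_i)\qquad(1\le i\le\ell)\tag{3.11}$$
have a smooth solution $\zeta(s,t)\in\mathbb C^\ell$ for small real $s,t$, with $\zeta(0,0)=0$. It satisfies
$$\sum\omega_i\zeta_i=s\bar\vartheta+t\vartheta+O(s^2+t^2),\qquad\vartheta=b+\varepsilon\sum\omega_iq_i.$$
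Here $\operatorname{Re}\vartheta>0$, and $\operatorname{Im}\vartheta\ne0$ by (A). Put $\psi=|\arg\vartheta|/2$. By the inverse function theorem, if $\delta$ is small, every admissible value of $\lambda$ equals $\sum\omega_i\zeta_i(s,t)$ for some $s,t>0$. These numbers depend continuously on $\lambda$ and are comparable to $|\lambda|$.

Define $\mathbb C^3$-valued functions on $\Omega$ by
$$u_i^0=(\zeta_i,\sqrt{\varepsilon s}\,w_i,\sqrt{\varepsilon t}\,\bar w_i),\qquad y_i^0=(1,0,0)-\sum_jL_{ij}u_j^0.$$
Then $\sum\omega_iu_i^0=(\lambda,0,0)$, and (3.11) gives $(u_i^0|y_i^0)=(s+t)b_i$. Moreover,
$$|(u_i^0|y_j^0-y_i^0)|\le C\big(\varepsilon(s+t)+|\zeta|^2\big),$$
where $C$ depends only on $L$ and $w$. Choosing first $\varepsilon$ and then $\delta$ small, we make the right side at most $\tau(s+t)$.

For $x\in V$, put $\varrho(x)=(\int(s+t)|x|^2)^{1/2}$ and
$$u_i(x)=(xu_i^0,\varrho(x)h_i),\qquad y_i(x)=(xy_i^0,\varrho(x)k_i).$$
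If $a(i)=a(j)$, the Cauchy-Schwarz inequality, together with (3.10) when $i\ne j$, gives
$$\langle u_i(x),y_j(x')\rangle\le\sqrt{c_ic_j}\,\varrho(x)\varrho(x')\le\tfrac12c_i\varrho(x)^2+\tfrac12c_j\varrho(x')^2.\tag{3.12}$$
Equality holds throughout when $i=j$ and $x=x'$. Define
$$\varphi_a(y)=\sup\big\{\langle u_i(x),y\rangle-\tfrac12c_i\varrho(x)^2:\ x\in V,\ a(i)=a\big\}.$$
This function is convex and lower semi-continuous, and $\varphi_a\ge0=\varphi_a(0)$. By (3.12), the supremum at $y_j(x')$ is attained by $(j,x')$. Hence $u_j(x')\in\partial\varphi_{a(j)}(y_j(x'))$.

Thus the vectors $u_i(x)$ and $y_i(x)$ solve (2.2), and $Tx=(1-\lambda)x$. Also $\sum\|u_i(x)\|^2\ge\varepsilon|w|^2\varrho(x)^2$, which gives the second assertion. In the conic case $\varphi_a$ is the support function of a cone, and so it is the indicator of the polar cone. □

**Theorem 3.3.** *Suppose that a scheme satisfies (A) and (B).*

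(i) *There are $p<2$ and $c>0$, depending only on the scheme, such that every $N$-sweep method has an instance with a common minimizer at distance $R$ from $x_0$ and*
$$\|\hat x-T\hat x\|\ge cRN^{-p},\qquad\Delta(\hat x)^2\ge cR^2N^{-p}.$$

(ii) *There are an instance on $\mathbb R^{6+d}$ with a common minimizer and a starting point $x_0=x_1$ such that (1.2) diverges exponentially for every nonnegative sequence $\theta_n\to1$.*

*Proof.* (i) Apply Theorem 3.2 to (3.1) with $\nu=1-2\psi/\pi$ and $\eta=\delta/4$. Put $p=1+\nu$. The inclusions required in Lemma 3.1 hold by Lemma 3.2(ii).

Every $x\in v_0+E_N$ has $N$-th Fourier coefficient $r^N\ge1/e$. Also, $|1-re^{\mathrm i\phi}|$ is bounded below by an absolute multiple of $N^{-1}+|\phi|$ for $|\phi|\le\pi$. Therefore, for $k=1,2$,
$$e^{-2}\le\int|\lambda|^{-k}\int|\lambda|^k|x|^2\le CN^{kp-1}\int|\lambda|^k|x|^2.$$
Hence $\int|\lambda|^k|x|^2\ge c\|v_0\|^2N^{-kp}$. The case $k=2$ bounds $\|x-Tx\|$.

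Since $I-\operatorname{prox}$ is nonexpansive, (2.1) and (2.2) give
$$L_{ii}\|u_i\|\le\sum_{j<i}|L_{ij}|\|u_j\|+\max\{1,L_{ii}\}\Delta(x).$$
Thus $\sum\|u_i\|^2\le C\Delta(x)^2$, and the case $k=1$ bounds $\Delta(x)$. Now apply Lemma 3.1.

(ii) Let $\Omega$ be one point, so that $V=\mathbb C$. Take $\lambda=\delta'e^{-\mathrm i\psi}$ with $\delta'>0$ small, and let $x_0=x_1=1$. The iterates stay in $V$. Put $s=\sqrt{1-\lambda}$, so that $\operatorname{Im}s>0$, and $q_n=s^{-n}x_n$. Then
$$q_{n+1}=(1+\theta_n)sq_n-\theta_nq_{n-1},\qquad q_2/q_1=s.$$
By induction, $q_n\ne0$ and $\operatorname{Im}(q_{n+1}/q_n)\ge\operatorname{Im}s$ for $n\ge1$.

A root of $X+X^{-1}=2s$ satisfies $(1-|X|^{-2})\operatorname{Im}X=2\operatorname{Im}s$. So the two roots have different moduli, and only the larger lies in the upper half-plane. By Lemma 2.4, $x_{n+1}/x_n$ tends to the larger root of $X^2-2(1-\lambda)X+(1-\lambda)$. Its modulus is $1+\sqrt{\delta'}\sin(\psi/2)+O(\delta')>1$. □

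**Corollary 3.2.** *Both conclusions of Theorem 3.3 hold for the projection sweep (1.4), for every $m\ge3$. The sets can be chosen as closed convex cones with a common vertex.*

*Proof.* Every word of length at least three satisfies (A). Indeed, $w=(1,\mathrm i,-1-\mathrm i,0,\dots,0)$ gives $\sum\bar w_j(Lw)_j=2-\mathrm i$.

For the word $(2,3,2,1)$, take
$$k_0=k_4=0,\quad k_1=(2,0),\quad k_2=(0,4),\quad k_3=(3,2),\qquad h_i=k_{i-1}-k_i.$$
The numbers $\langle h_i,k_i\rangle$ are $-4,-16,-5,0$. Also $\langle h_1,k_3-k_1\rangle=-2$ and $\langle h_3,k_1-k_3\rangle=-1$. Thus (B) holds in conic form.

The cone $C_1$ from Theorem 3.2 contains $(1-\lambda)V=V$. Hence $P_1P_2P_3P_2P_1$ also acts on $V$ as $1-\lambda$, and the proof of Theorem 3.3 applies to it. For $m>3$, let the remaining sets be the whole space. □

**Corollary 3.3.** *Let $T$ be the sweep of a word that is the $k$-th power of a primitive word of length $\ell$. Consider instances with a common minimizer within distance $R$ of $x_0$.*

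(i) *If $\ell\le2$, then $N$ steps of (1.2), with the parameters of Lemma 2.2, give $\Delta(x_{N+1})^2\le4R^2/(N+1)^2$.*

(ii) *If $\ell\ge3$, there are $p<2$ and $c>0$, depending only on the word, such that every $N$-sweep method has an instance with $\Delta(\hat x)^2\ge cR^2N^{-p}$.*

*Proof.* (i) Write $T=S^k$ with $S=\operatorname{prox}_{\varphi_2}\operatorname{prox}_{\varphi_1}$, inserting a zero function if $\ell=1$. Then $S$ is the forward-backward operator of $F=e_1\varphi_1+\varphi_2$ with step one. By Lemma 2.1, $F$ does not increase along the orbit of $S$. Summing that lemma over $k$ steps gives
$$k\big(F(Tz)-F(u)\big)\le\tfrac12(\|z-u\|^2-\|Tz-u\|^2).$$
Apply Lemma 2.2 with $W_n=k(F(x_n)-\min F)$. Since there is a common minimizer, $\Delta(x)^2\le2(F(x)-\min F)$.

(ii) One sweep can be simulated by $k$ sweeps of the primitive word, so we may assume $k=1$. It remains to check (B). Extend the labels periodically and define, with the standard basis of $\mathbb R^m$,
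$$y_j=\tfrac23\sum_{t\ge0}3^{-t}e_{a(j-t)},\qquad h_j=y_{j-1}-y_j=2(y_j-e_{a(j)}),\qquad\gamma_j=\|y_j-e_{a(j)}\|^2.$$
Then $\sum h_j=0$, $k_j=y_j-y_0$, and
$$\gamma_j-\gamma_i-\langle h_i,k_j-k_i\rangle=\|y_j-y_i\|^2\qquad\text{if } a(i)=a(j).$$
If $i\ne j$, primitivity gives a least $t$ with $a(i-t)\ne a(j-t)$. Since $3^{-t}>\sum_{s>t}3^{-s}$, we have $y_i\ne y_j$. □

## 4. APPLICATIONS TO CONVEX MINIMIZATION PROBLEMS

Let $f_1,f_2$ be convex, with gradients that are Lipschitz with constants $\rho_1,\rho_2$, and let $g\in\Gamma_0(H)$. We consider two problems with one regularizer,
$$\min_x\,(f_1+g)(x)\qquad\text{and}\qquad\min_x\,(f_2+g)(x).\tag{4.1}$$

> **Algorithm 2:** FBMIA (I) of [4], with constant steps and weights and with $g_1=g_2=g$.
>
> **Initial step.** Choose $x_0,x_1\in H$, $\alpha,\beta\in[0,1)$, $\mu,\kappa>0$, and $\theta_n\ge0$.
>
> **Iterative step.**
> $$\begin{cases}z_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=\beta z_n+(1-\beta)\operatorname{prox}_{\mu g}(I-\mu\nabla f_1)z_n,\\ x_{n+1}=\alpha y_n+(1-\alpha)\operatorname{prox}_{\kappa g}(I-\kappa\nabla f_2)y_n.\end{cases}$$

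**Theorem 4.1.** *Fix $\alpha,\beta\in[0,1)$ and $\mu,\kappa,\rho_1,\rho_2>0$, and let $T$ be the mapping $z_n\mapsto x_{n+1}$ of Algorithm 2.*

(i) *There are $p<2$ and $c>0$ such that, for every $N$-sweep method on an infinite-dimensional $H$, some instance of (4.1) has a common solution at distance $R$ from $x_0$ and*
$$\max_{i=1,2}\big\{(f_i+g)(\hat x)-\min(f_i+g)\big\}\ge cR^2N^{-p}.$$

(ii) *There is an instance on $\mathbb R^7$ with a common solution on which Algorithm 2, started from a suitable $x_0=x_1$, diverges exponentially whenever $\theta_n\to1$.*

*Proof.* Take $f_i=e_{1/\rho_i}\varphi_i$ for $i=1,2$ and $g=\varphi_3$. Put $a=1-\beta$ and $b=1-\alpha$. Then $T$ is the sweep of the scheme with labels $(1,3,2,3)$, weights $(a\mu,a\mu,b\kappa,b\kappa)$, and
$$L=\begin{pmatrix}1/\rho_1&0&0&0\\ \mu&\mu&0&0\\ a\mu&a\mu&1/\rho_2&0\\ a\mu&a\mu&\kappa&\kappa\end{pmatrix}.$$
For $w=\big(\frac1{a\mu}+\mathrm i,-\mathrm i,-\frac1{b\kappa},0\big)$, the imaginary part in (A) equals $\mu$.

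For (B), take $d=1$ and $h=\big(\frac1{a\mu},0,-\frac1{b\kappa}-1,1\big)$. Then $k_4-k_2=\frac1a+\frac1b-1>0$. The two required inequalities hold with $\gamma_2=0$ and $\gamma_4=(k_4-k_2)/2$.

Theorem 3.3 now applies. In its instances, $f_1$, $f_2$, and $g$ are nonnegative and vanish at the common minimizer. Moreover,
$$f_i(x)\ge\tfrac{\rho_i}2\|x-\operatorname{prox}_{\varphi_i/\rho_i}x\|^2,\qquad g(x)\ge\tfrac12\|x-\operatorname{prox}_gx\|^2.$$
By (2.1), the larger objective gap is at least a fixed positive multiple of $\Delta(x)^2$. □

**Remark 4.1.** Eigenvalue analysis of quadratic problems does not reveal this obstruction. Suppose that $H=\mathbb R^n$, that $f_1,f_2,g$ are convex quadratics, and that $\mu=\kappa\le\min_i1/\rho_i$. Let $P$ and $B_i$ be the linear parts of $\operatorname{prox}_{\mu g}$ and $I-\mu\nabla f_i$. The linear part of $T$ is similar to
$$\big(\alpha I+(1-\alpha)P^{1/2}B_2P^{1/2}\big)\big(\beta I+(1-\beta)P^{1/2}B_1P^{1/2}\big).$$
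This is a product of two positive semidefinite contractions, so its spectrum lies in $[0,1]$.

Theorem 4.1 does not contradict the convergence theorem of [4], where the inertia is summable. It shows that the truncation of $\theta_n=n/(n+1)$ cannot be removed from that theorem. Our examples are general convex instances, and we make no claim about the particular LASSO data of [4].

When both steps treat the same problem, Algorithm 2 becomes FBMIA (II) of [4], and acceleration is possible. The next result covers the weights $\alpha=1/100$, $\beta=1/2$ used in [4], and the weight $\alpha=0$ used in [3].

**Theorem 4.2.** *In Algorithm 2, let $f_1=f_2=f$, $\mu=\kappa\le1/\rho_1$, and $\alpha\le\beta(1-\beta)^2/9$. Use the initialization and inertia of Lemma 2.2. If $x^*$ minimizes $f+g$, then $p_n=\operatorname{prox}_{\mu g}(I-\mu\nabla f)y_n$ satisfies*
$$(f+g)(p_n)-(f+g)(x^*)\le\frac{2\|x_0-x^*\|^2}{\mu(2-\alpha-\beta)(n+1)^2}.$$

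*Proof.* Use $F$ and $S$ from Lemma 2.1 and $D_n$ from Lemma 2.2. Put $a=1-\beta$, $b=1-\alpha$, $r_n=z_n-Sz_n$, $s_n=y_n-p_n$, and $d_n=z_n-x_{n+1}=ar_n+bs_n$. Apply Lemma 2.1 to the pairs $(z_n,u)$, $(y_n,u)$, and $(y_n,Sz_n)$, and add with weights $a$, $b$, and $a$. This gives
$$(a+b)\big(F(p_n)-F(u)\big)\le D_n(u)-\tfrac12a(1-a)\|r_n-s_n\|^2-\tfrac12(a^2+b-b^2)\|s_n\|^2.$$
Since $\|d_n\|^2\le2\|r_n-s_n\|^2+8\|s_n\|^2$ and $9\alpha\le a^2(1-a)$, we obtain
$$(a+b)\big(F(p_n)-F(u)\big)\le D_n(u)-\tfrac\alpha2(\|d_n\|^2+\|s_n\|^2).\tag{4.2}$$
Also $p_{n-1}=x_n-\alpha s_{n-1}$, so
$$D_n(p_{n-1})=D_n(x_n)+\alpha\langle d_n,s_{n-1}\rangle\le D_n(x_n)+\tfrac\alpha2(\|d_n\|^2+\|s_{n-1}\|^2).$$
Taking $u=x^*$ and $u=p_{n-1}$ in (4.2) verifies the hypotheses of Lemma 2.2 for
$$W_{n+1}=(a+b)\big(F(p_n)-F(x^*)\big)+\tfrac\alpha2\|s_n\|^2.\qquad\square$$

## 5. CONCLUSIONS

For deterministic black-box methods, the residual order $N^{-2}$ that symmetry provides for affine sets is lost with three convex sets. With about $\log N$ polytopes, a symmetric sweep is as hard, up to an absolute constant, as an arbitrary nonexpansive mapping. Among compositions of proximity operators, only powers of words of length at most two admit Nesterov's rate. All these obstructions occur on problems that have a common solution.

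The lower bounds do not cover methods that call the individual operators separately. We have not determined the exact exponent for a fixed number of sets or for Algorithm 2, and we have not treated randomized methods.
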